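# On the sharp global complexity bounds of the MHS conjugate gradient method for convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Wang and Zhang proved that the modified Hestenes-Stiefel (MHS) method with the Armijo line search reaches $\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-(2+2r)})$ iterations, where $r$ is a parameter of the method. For every $r>0$, we determine how far this bound can be improved for convex functions with a Lipschitz gradient and a bounded level set. The sharp exponent is $1+r$. Under a growth condition of order $\nu\ge2$ it is $1+r-1/(\nu-1)$, so quadratic growth does not ensure linear convergence. Each of these lower bounds is obtained on a single function of three variables. For strongly convex functions with condition number $\kappa$, the worst-case rate of linear convergence is governed by $\kappa^2$ rather than $\kappa$. The Lipschitz constants of our examples depend only on the line search parameters. We also show that a Wolfe line search restores the bounds of the steepest descent method.

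**Keywords.** The MHS method; convex optimization; lower complexity bound; Armijo line search.

**AMS subject classification 2010.** 90C25, 90C30, 65K05.

## 1 Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

where $f$ is convex and has a Lipschitz continuous gradient $g$. We write $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The first index $k$ with $\|g_k\|\le\epsilon$ is denoted by $J(\epsilon)$.

Liang, Wang and Zhang [12] studied the MHS method of Zhang, Zhou and Li [17] and proved that $J(\epsilon)=O(\epsilon^{-(2+2r)})$ without convexity. Complexity bounds have since been obtained for conjugate gradient methods safeguarded by restarts [4] or by accelerated gradient steps [9]. The closest work on lower bounds that we know is that of Das Gupta et al. [6]. They gave strongly convex examples on which a few steps of the Polak-Ribière-Polyak or Fletcher-Reeves method, with exact line search, do no better than steepest descent. These results do not tell whether convexity removes the dependence on $r$ from the bound of [12]. We show that it does not, and we find the exact dependence.

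The method reads as follows.

**The MHS method:**

**Step 0.** Take $x_0\in R^n$, $r\ge0$, $t>0$ and $\delta,\rho\in(0,1)$. Put $d_0=-g_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$.

**Step 2.** Let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ with

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k, \tag{1.2}$$

and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 3.** Put

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Tz_k)d_k-(g_{k+1}^Td_k)z_k}{d_k^Tz_k}, \tag{1.3}$$

where

$$z_k=y_k+\Big(\max\Big\{0,-\frac{d_k^Ty_k}{d_k^Ts_k}\Big\}+t\|g_k\|^r\Big)s_k. \tag{1.4}$$

**Step 4.** Increase $k$ by one and return to Step 1.

**Remark 1.1** The vector $z_k$ goes back to Li and Fukushima [11]. For convex $f$, the maximum in (1.4) is zero. Formula (1.3) gives $g_k^Td_k=-\|g_k\|^2$. Its numerator does not change when a multiple of $s_k$ is added to $z_k$.

**Remark 1.2** Let $D_f(x,x')=f(x)-f(x')-g(x')^T(x-x')$. Then (1.2) is equivalent to

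$$D_f(x_k+\alpha d_k,x_k)\le(1-\delta)\alpha\|g_k\|^2. \tag{1.5}$$

For convex $f$, the solutions $\alpha\ge0$ of (1.5) form an interval containing zero, and $D_f(x_{k+1},x_k)\le s_k^Ty_k$.

**Remark 1.3** Let $\eta>0$. The run on $\eta^2f(x/\eta)$ from $\eta x_0$ with parameter $t$ is $\eta$ times the run on $f$ from $x_0$ with parameter $t\eta^r$.

Our results hold for all $r>0$, $t>0$ and $\delta,\rho\in(0,1)$. They assume a bounded level set, and the lower bounds require $n\ge3$.

- For convex functions, $J(\epsilon)=o(\epsilon^{-(1+r)})$, and this cannot be improved.
- Under growth of order $\nu\ge2$, $J(\epsilon)=O(\epsilon^{-(1+r-1/(\nu-1))})$, and one function attains this order for all small $\epsilon$.
- For strongly convex functions with a fixed, sufficiently large Lipschitz constant, the worst-case convergence factor is $1-\Theta(\kappa^{-2})$.

Section 2 contains the upper bounds, whose proofs are short. Section 3 constructs a cycle in which the method spends many iterations and makes little progress. Sections 4 and 5 derive the lower bounds from this cycle.

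We use several known devices. Prescribing the iterates and then interpolating a function is the approach of [3, 16]. Cycling examples for nonconvex functions appear in [5, 15]. Hard instances at different scales are combined into one function in [8].

## 2 The global complexity bounds for convex functions

We work under the following assumption.

**Assumption 1.**

(i) The function $f$ is convex and $\Omega=\{x\mid f(x)\le f(x_0)\}$ is bounded.

(ii) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in R^n$.

Let $X^*$ be the set of minimizers, $\Delta_k=f(x_k)-f_{min}$, $M=\max_\Omega\|g\|$ and $L_1=L+tM^r$. We say that $f$ has *growth of order* $\nu\in[2,\infty)$ if, for some $\gamma>0$,

$$f(x)-f_{min}\ge\gamma\,\mathrm{dist}(x,X^*)^\nu,\quad\forall x\in\Omega. \tag{2.1}$$

Convexity gives $\Delta_k\le\|g_k\|\,\mathrm{dist}(x_k,X^*)$. Hence, as is well known [2], there is $C_0>0$ with

$$\Delta_k\le C_0\|g_k\|^{\nu'}, \tag{2.2}$$

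where $\nu'=1$ under Assumption 1 alone and $\nu'=\nu/(\nu-1)$ under (2.1). Put $\Gamma_k=\|d_k\|/\|g_k\|$. Then $\Gamma_0=1$ and $\Gamma_k\ge1$.

**Lemma 2.1.** *Under Assumption 1, for any positive stepsizes,*

$$\Gamma_{k+1}^2\le(L+t\|g_k\|^r)\frac{\|s_k\|^2}{s_k^Tz_k}. \tag{2.3}$$

*The Armijo stepsizes satisfy $\alpha_k\ge C_1\Gamma_k^{-2}$, where $C_1=\min\{1,2\rho(1-\delta)/L\}$.*

**Proof.** Write $s=s_k$, $z=z_k$ and $g=g_{k+1}$, and let $z_\perp$ be the component of $z$ orthogonal to $s$. The fraction in (1.3) equals $((g^Tz_\perp)s-(g^Ts)z_\perp)/s^Tz$. It is orthogonal to $g$, and by Bessel's inequality its norm is at most $\|g\|\|s\|\|z_\perp\|/s^Tz$. Thus

$$\Gamma_{k+1}^2\le1+\frac{\|s\|^2\|z_\perp\|^2}{(s^Tz)^2}=\frac{\|s\|^2\|z\|^2}{(s^Tz)^2}.$$

The vector $z$ is a gradient difference of the convex function $f(x)+\frac t2\|g_k\|^r\|x\|^2$. So $\|z\|^2\le(L+t\|g_k\|^r)s^Tz$ by [13, Theorem 2.1.5], and (2.3) follows. The last assertion holds because (1.5) is true for all $\alpha\le2(1-\delta)/(L\Gamma_k^2)$. □

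**Theorem 2.1.** *Let Assumption 1 hold and $r>0$. The MHS method has the following properties as $\epsilon\to0$.*

*(i) $J(\epsilon)=o(\epsilon^{-(1+r)})$.*

*(ii) Under (2.1), $J(\epsilon)=O(\epsilon^{-(1+r-1/(\nu-1))})$.*

*(iii) If $f$ is strongly convex with modulus $L/\kappa$, then for all $k$,*

$$\|g_k\|^2\le\kappa\exp(-2\delta C_1Lk/\kappa^2)\|g_0\|^2.$$

**Proof.** Let $\psi(v)=\max\{\epsilon,(v/C_0)^{1/\nu'}\}$. If $1\le k<J(\epsilon)$ and $0\le v\le\Delta_k$, then $\|g_k\|$ and $\|g_{k-1}\|$ are both at least $\psi(v)$. Lemma 2.1 and $s_{k-1}^Tz_{k-1}\ge t\|g_{k-1}\|^r\|s_{k-1}\|^2$ give

$$\Delta_k-\Delta_{k+1}\ge\delta\alpha_k\|g_k\|^2\ge\frac{\delta C_1t}{L_1}\psi(v)^{2+r}.$$

So the integral of $\psi^{-(2+r)}$ over $[\Delta_{k+1},\Delta_k]$ is at least $\delta C_1t/L_1$. Summing over $k$, we get

$$\frac{\delta C_1t}{L_1}(J(\epsilon)-1)\le\int_0^\infty\frac{dv}{\psi(v)^{2+r}}=\frac{(2+r)C_0}{2+r-\nu'}\,\epsilon^{-(2+r-\nu')}. \tag{2.4}$$

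This proves (ii), and it proves (i) with $O$ in place of $o$.

If the run is infinite, it follows that $\Delta_k\to0$, and so $\mathrm{dist}(x_k,X^*)\to0$. Hence (2.2) holds with $\nu'=1$ and an arbitrarily small $C_0$ from some index on. Summing only over the later indices gives (i).

In case (iii), (2.3) gives $\Gamma_k^2\le\kappa$, and we have $2(L/\kappa)\Delta_k\le\|g_k\|^2\le2L\Delta_k$. Therefore $\Delta_{k+1}\le(1-2\delta C_1L/\kappa^2)\Delta_k$, and the claim follows. □

The next theorem shows that a curvature condition gives better bounds. Its proof uses the product argument of Powell [14] for the BFGS method; see also [7].

**Theorem 2.2.** *Let Assumption 1 hold. In Step 2, take instead any $\alpha_k>0$ satisfying (1.2) and $g_{k+1}^Td_k\ge\sigma g_k^Td_k$, where $\sigma\in(\delta,1)$. Then $J(\epsilon)=O(\epsilon^{-1})$. Under (2.1), $J(\epsilon)=O(\epsilon^{-(1-1/(\nu-1))})$ if $\nu>2$, and $J(\epsilon)=O(\ln(1/\epsilon))$ if $\nu=2$.*

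**Proof.** Now $s_k^Tz_k\ge s_k^Ty_k\ge(1-\sigma)\alpha_k\|g_k\|^2$, so (2.3) gives $\Gamma_{k+1}^2\le L_1\alpha_k\Gamma_k^2/(1-\sigma)$. Multiply these inequalities and use $\Gamma_0=1\le\Gamma_j$. For $1\le j<J(\epsilon)$, the geometric mean of $\alpha_0,\ldots,\alpha_{j-1}$ is then at least $(1-\sigma)/L_1$, and so is their arithmetic mean. Hence

$$\frac{\delta(1-\sigma)}{L_1}(J(\epsilon)-1)\le\sum_{k<J(\epsilon)}\delta\alpha_k\le\sum_{k<J(\epsilon)}\frac{\Delta_k-\Delta_{k+1}}{\|g_k\|^2}\le\int_0^{\Delta_0}\frac{dv}{\psi(v)^2}.$$

The integral is $O(\epsilon^{\nu'-2})$ if $\nu'<2$. If $\nu'=2$ and $\epsilon\le\|g_0\|$, it is at most $C_0(1+2\ln(\|g_0\|/\epsilon))$. □

**Remark 2.1** These are the usual bounds for steepest descent. In the strongly convex case we can take $C_0=\kappa/(2L)$, so the last bound is linear in $\kappa$. The rest of the paper shows that the differences between Theorems 2.1 and 2.2 are real.

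## 3 A slow cycle of the MHS method

Let $n=3$, and write $x=(\xi,w)$ with $w=(a,b)$. We construct a finite run for a function of the form $S\xi+h(w)+\frac\lambda2\|x\|^2$ with $h$ convex. The iterates first cross a narrow strip in the $b$-direction many times. A bounded number of unit steps then brings $w$ back, while the decrease of $S\xi$ pays for the increase of $h$.

Fix an integer $m\ge200/(1-\delta)$ and put

$$S=\sqrt{m-1/3},\qquad G=S^2+1,\qquad\theta=\frac1{100m}.$$

From now on, the constants in $O(\cdot)$ depend only on $\delta,\rho,r$. The number $c>0$ is sufficiently small in terms of these three parameters. Let $\alpha$ be a power of $\rho$, and let $\lambda,\mu\ge0$ satisfy

$$\alpha\le c^2,\qquad0<\lambda+\mu\le c\alpha. \tag{3.1}$$

Here $\mu$ plays the role of $t$. Choose an odd integer $N\in[c/\alpha,2c/\alpha]$ and put $K=N+2m+2$.

We start from $x_0=(0,4/3,0)$. We prescribe $\alpha_k=\alpha$ for $1\le k\le N$, and $\alpha_k=1$ otherwise. We also prescribe the gradients

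$$g_k=(S,p_k)+\lambda x_k,\qquad p_k\in R^2.$$

Put $q_k=p_{k+1}-p_k$, $\hat y_k=(0,q_k)$ and $v_k=w_{k+1}-w_k$. The iterates are defined by $d_0=-g_0$, $x_{k+1}=x_k+\alpha_kd_k$ and (1.3) with $z_k=y_k+\mu\|g_k\|^rs_k$. By Remark 1.1,

$$\begin{aligned}d_{k+1}&=-g_{k+1}+\frac{(g_{k+1}^T\hat y_k)d_k-(g_{k+1}^Td_k)\hat y_k}{d_k^Tz_k},\\ d_k^Tz_k&=d_k^T\hat y_k+(\lambda+\mu\|g_k\|^r)\alpha_k\|d_k\|^2.\end{aligned} \tag{3.2}$$

In particular, $q_k=0$ implies $d_{k+1}=-g_{k+1}$. We use the scaled components

$$g_k=(\Sigma_k,P_k,\sqrt\alpha\,Q_k),\qquad d_k=(X_k,A_k,B_k/\sqrt\alpha).$$

The vectors $p_k$ depend on three parameters in the box

$$\tfrac32\le u\le3,\qquad|\ell-1|\le\tfrac1{2m},\qquad|\tau-1|\le c. \tag{3.3}$$

They are given by

$$\begin{aligned}&p_0=(1,0),\qquad q_0=(-u\alpha,\sqrt\alpha),\\&q_k=\alpha(-1,\sqrt\alpha\,U_k)\quad(1\le k<N),\qquad q_N=0,\\&p_k=(-\ell,0)\quad(N+2\le k\le N+m+2),\\&p_k=(\tau,0)\quad(N+m+3\le k\le K),\end{aligned}$$

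where

$$U_k=\frac{P_k+A_k-(\lambda+\mu\|g_k\|^r)\|d_k\|^2}{B_k}. \tag{3.4}$$

This choice makes $d_k^Tz_k=\alpha P_k$ for $1\le k<N$.

The first lemma describes the short steps.

**Lemma 3.1.** *For all parameters in (3.3), the iterates up to $x_{N+1}$ are well defined. For $1\le k\le N$,*

$$(X_k,A_k,B_k)=O(c)+\begin{cases}(-S/u,\ -G-1/u,\ G/u),&k\text{ odd},\\(-S+S/u,\ -1+1/u,\ -G/u),&k\text{ even}.\end{cases} \tag{3.5}$$

*For $1\le k\le N+1$,*

$$(\Sigma_k,P_k,Q_k)=(S,1,1)+O(c), \tag{3.6}$$

$$(\xi_k,a_k)=(-S,\tfrac13)+O(c),\qquad\frac{b_k}{\sqrt\alpha}=O(c)+\begin{cases}0,&k\text{ odd},\\G/u,&k\text{ even}.\end{cases} \tag{3.7}$$

*For $1\le l<N$ and $1\le k\le N$,*

$$q_l^Tv_k\ge\alpha^2/2,\qquad\|q_l\|^2\le2\alpha^2. \tag{3.8}$$

**Proof.** The first step gives $x_1=(-S,\frac13-\frac43\lambda,0)$ and

$$g_1^T\hat y_0=(1-u)\alpha+O(\alpha^2),\quad g_1^Td_0=-G+O(\alpha),\quad d_0^Tz_0=u\alpha(1+O(c)).$$

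With (3.2), this proves (3.5) and (3.6) for $k=1$.

Suppose that the errors in (3.5) and (3.6) are at most $1/4$ up to some index $k<N$. For $1\le i\le k$ we then have $U_i=O(1)$. Since $y_i=\hat y_i+\lambda\alpha d_i$, step $i$ changes $(\Sigma,P,Q)$ by $O(\alpha)$. Moreover,

$$g_{i+1}^T\hat y_i=-\alpha P_i+O(\alpha^2),\qquad g_{i+1}^Td_i=-\|g_i\|^2+y_i^Td_i=-\Sigma_i^2-P_i^2+O(\alpha).$$

As $d_i^Tz_i=\alpha P_i$, formula (3.2) becomes

$$\begin{aligned}X_{i+1}+X_i&=-\Sigma_i+O(\alpha),\\A_{i+1}+A_i&=-P_i-(\Sigma_i^2+P_i^2)/P_i+O(\alpha),\\B_{i+1}+B_i&=O(\alpha).\end{aligned} \tag{3.9}$$

The case $i=1$ gives (3.5) at index $2$. Subtracting consecutive cases of (3.9) shows that $(X,A,B)$ changes by $O(\alpha)$ in two steps. Since $N\alpha\le2c$, (3.5) and (3.6) hold at index $k+1$, with constants independent of $k$. For small $c$ the errors are again at most $1/4$, which completes the induction. Step $N$ also changes $(\Sigma,P,Q)$ by $O(\alpha)$.

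We obtain (3.7) by summing $s_k=(\alpha X_k,\alpha A_k,\sqrt\alpha B_k)$, with the $B_k$ grouped in pairs as in (3.9).

Finally, $q_l^Tv_k=\alpha^2(-A_k+U_lB_k)$, and $U_lB_l=1+A_l+O(c)$ by (3.4). By (3.5), $q_l^Tv_k/\alpha^2$ equals $1+O(c)$ if $k-l$ is even and $G+O(c)$ if $k-l$ is odd. Together with $U_l=O(1)$, this proves (3.8). □

We now close the cycle. Let $I=\{(a,0)\mid\frac12\le a\le m\}$.

**Lemma 3.2.** *The parameters in (3.3) can be chosen so that the following hold.*

*(i) $w_K=\tau w_0$, $g_K=\tau g_0$, $d_K=-g_K$ and $\tau=1+\lambda\xi_K/S$.*

*(ii) $\ell=1+O(c)$. Also $\|g_k\|^2=G+O(c)$ for $k\le K$, and $s_k^Ty_k\le3\alpha_k$ for $k<K$.*

*(iii) The sequence $\xi_k$ is strictly decreasing. Steps $N+2$ and $N+m+3$ decrease it by $2S+O(c)$ each, and every other unit step by $S+O(c)$. In particular, $\xi_K=-(2m+4)S+O(c)$.*

*(iv) For $N+2\le k\le N+m+2$ we have $-m\le a_k\le-\frac14$ and $b_k=O(c)$. For $N+m+3\le k\le K$ we have $w_k\in\tau I$.*

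**Proof.** After $x_{N+1}$ there are $2m+1$ steps. Among them, only steps $N+1$ and $N+m+2$ have $q_k\ne0$. Their denominators in (3.2) are $1+\ell+O(c)$ and $\ell(1+\ell)+O(c)$. Substitution in (3.2) gives, up to errors $O(c)$,

$$d_k=\begin{cases}(-S,-1,0),&k=N+1,\\(-S-S\ell,\ \ell-S^2,\ 0),&k=N+2,\\(-S,\ell,0),&N+3\le k\le N+m+2,\\(-S-S/\ell,\ S^2/\ell-1,\ 0),&k=N+m+3,\\(-S,-1,0),&N+m+4\le k\le K.\end{cases} \tag{3.10}$$

We need the third components of the first two directions more precisely. Those of $d_{N+1}$ and $\hat y_{N+1}$ are both $-\sqrt\alpha(1+O(c))$, and that of $g_{N+2}$ is $O(\lambda\sqrt\alpha)$. Also

$$g_{N+2}^T\hat y_{N+1}=\ell(1+\ell)+O(c),\qquad g_{N+2}^Td_{N+1}=\ell-S^2+O(c).$$

So the third component of $d_{N+2}$ is $-\sqrt\alpha\big((S^2+\ell^2)/(1+\ell)+O(c)\big)$. With (3.7) and (3.10), we obtain

$$\begin{aligned}F_1&:=b_{N+3}/\sqrt\alpha=\frac Gu-1-\frac{S^2+\ell^2}{1+\ell}+O(c),\\F_2&:=a_K-\tfrac43\tau=(\ell-1)(m+1-S^2/\ell)+O(c),\\F_3&:=\tau-1-\lambda\xi_K/S=\tau-1+O(c^3).\end{aligned}$$

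These are continuous functions of $(u,\ell,\tau)$. On the box (3.3),

$$\Big|1+\frac{S^2+\ell^2}{1+\ell}-\frac G2\Big|\le2,\qquad m+1-\frac{S^2}\ell\ge\frac13.$$

Hence each $F_i$ has opposite signs on the two faces orthogonal to the $i$-th axis. The Poincaré-Miranda theorem [10] states that a continuous map of a box with this property has a zero. We take the parameters at such a zero.

The equation $F_2=0$ gives $\ell=1+O(c)$. Since $b_{N+3}=0$ and $d_{N+3}=-g_{N+3}$, all later third components vanish. This proves (i). Parts (iii) and (iv), and the estimate of $\|g_k\|$, follow from Lemma 3.1 and (3.10).

Finally, $s_k^Ty_k\le\alpha_kd_k^Tz_k$. The number $d_k^Tz_k$ is $2+O(c)$ for $k=N+1$ and $k=N+m+2$, and it is $O(c)$ otherwise. □

It remains to show that these gradients come from a convex function for which the line search returns the prescribed stepsizes. A *triple* $T=(w,H,p)$ consists of a point, a value and a gradient. We put

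$$D(T,T')=H-H'-p'^T(w-w'),\qquad\eta T=(\eta w,\eta^2H,\eta p).$$

We use the following extension theorem; see also [16] for finite sets.

**Lemma 3.3.** [1, Proposition 2.1 and Theorem 2.4] *An arbitrary set of triples in a Euclidean space is interpolated by a convex function with $L$-Lipschitz gradient if and only if all its ordered pairs satisfy*

$$D(T,T')\ge\frac{\|p-p'\|^2}{2L}. \tag{3.11}$$

Let $\hat w_k=w_k+v_k/\rho$ for $1\le k\le N$. This is the $w$-part of the trial point that must be rejected at step $k$.

**Lemma 3.4.** *There is $L_0\ge25$, depending only on $\rho$, such that the cycle of Lemma 3.2 admits a set $E$ of triples with the following properties.*

*(i) $E$ contains $(w,a-\frac18,p_0)$ for every $w=(a,0)\in I$. It contains triples $T_k=(w_k,H_k,p_k)$ for $0\le k\le N+m+2$. For $1\le k\le N$, it contains a triple $\hat T_k$ at $\hat w_k$ with $D(\hat T_k,T_k)\ge2G\alpha/\rho$.*

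*(ii) Every triple of $E$ is within $O(c)$ of some $(Re,R-\frac18,e)$, where $\frac14\le R\le m$ and $e\in\{(\pm1,0),(0,\pm1)\}$. We call $e$ its type. All four types occur.*

*(iii) Let $T,T'$ belong to such sets, possibly for different $\alpha,\lambda,\mu$, and let $0<\eta\le1$. If the types differ, or if $\eta\le\theta$, then $\eta T$ and $T'$ satisfy (3.11) in both orders with $L=L_0$.*

*(iv) $E$ satisfies (3.11) with $L=L_0$.*

**Proof.** We begin with the type $(1,0)$. Put

$$H_1=a_1-\tfrac18+\tfrac{u\alpha}{12},\qquad H_{k+1}=H_k+\tfrac12(p_k+p_{k+1})^Tv_k\quad(1\le k\le N).$$

For $1\le i<j\le N+1$,

$$\begin{aligned}D(T_j,T_i)&=\sum_{i\le l<k<j}q_l^Tv_k+\frac12\sum_{i\le k<j}q_k^Tv_k,\\ D(T_i,T_j)&=\sum_{i\le k<l<j}q_l^Tv_k+\frac12\sum_{i\le k<j}q_k^Tv_k.\end{aligned}$$

Let $n'$ be the number of indices in $[i,j)$ other than $N$. By (3.8) and $q_N=0$, both expressions are at least $(n'\alpha)^2/4$, while $\|p_i-p_j\|^2\le2(n'\alpha)^2$. So both are at least $\|p_i-p_j\|^2/8$.

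Next let $T=(w,a-\frac18,p_0)$ with $w\in I$, and let $1\le j\le N+1$. We have the identities

$$\begin{aligned}D(T_j,T)&=D(T_j,T_1)+\tfrac{u\alpha}{12}+u\alpha(a_1-a_j)+\sqrt\alpha\,b_j,\\D(T,T_j)&=D(T_1,T_j)+u\alpha\big(a-a_1-\tfrac1{12}\big)+(p_1-p_j)^T(w-w_1).\end{aligned}$$

Here $a_j\le a_1\le\frac13$ and $\sqrt\alpha\,b_j\ge-O(c\alpha)$. The last inner product is nonnegative, because $w-w_1$ is a positive multiple of $(1,0)$ and the first component of $p_j$ is at most that of $p_1$. Since $\|q_0\|^2\le2\alpha$, both expressions are at least

$$\frac{\|p_j-p_1\|^2}8+\frac\alpha{10}\ge\frac{\|p_j-p_0\|^2}{40}.$$

By Lemma 3.3, all these triples are interpolated by a convex function $h_0$ with $20$-Lipschitz gradient.

Put $W=\sqrt\alpha\,G/u$, $\zeta=(1/\rho-1)/3$ and $Y=[-\zeta W,(1+\zeta)W]$. By (3.7), $b_1,\ldots,b_{N+1}$ lie in $Y$. The second component of $\hat w_k$ is $W(1+3\zeta+O(c))$ for odd $k$ and $W(-3\zeta+O(c))$ for even $k$. Its distance from $Y$ is therefore at least $\zeta W$. The convex function

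$$h_1(w)=h_0(w)+\frac{\mathrm{dist}(b,Y)^2}{\rho\zeta^2}$$

interpolates the same triples as $h_0$. Its gradient is Lipschitz with constant $L_0=25+2/(\rho\zeta^2)$. Let $\hat T_k$ be the triple of $h_1$ at $\hat w_k$. Then $D(\hat T_k,T_k)\ge W^2/\rho\ge2G\alpha/\rho$.

All triples defined so far have type $(1,0)$. This follows from Lemma 3.1, since $H_{k+1}-H_k=O(\alpha)$ and $\hat w_k-w_k=O(\sqrt\alpha)$.

We complete $E$ with the triples $T_k=(w_k,-\ell a_k-\frac18,p_k)$ for $N+2\le k\le N+m+2$, and with $(e,\frac78,e)$ for $e=(0,\pm1)$. Then (i) and (ii) hold by Lemma 3.2.

For (iii), property (ii) gives

$$\begin{aligned}D(\eta T,T')&=\eta^2(R-\tfrac18)+\tfrac18-\eta Re^Te'+O(c),\\D(T',\eta T)&=R'-\tfrac18+\tfrac18\eta^2-\eta R'e^Te'+O(c).\end{aligned}$$

If $e\ne e'$ or $\eta\le\theta$, both are at least $1/10$. Since $\|\eta p-p'\|^2\le5$, (iii) follows.

Triples of the same type in $E$ are interpolated by $h_1$ or by an affine function. Together with (iii) for $\eta=1$, this proves (iv). □

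**Remark 3.1** Let $f$ be convex with $g(x_k)=g_k$ along the cycle, and suppose that

$$D_f(x_k+s_k/\rho,x_k)\ge D(\hat T_k,T_k),\qquad1\le k\le N.$$

By Lemma 3.2(ii), $D_f(x_{k+1},x_k)\le3\alpha_k<(1-\delta)\alpha_k\|g_k\|^2$. So every prescribed stepsize satisfies (1.5) strictly. By Lemma 3.4(i), the stepsize $\alpha/\rho$ violates (1.5) for $1\le k\le N$, and by Remark 1.2 so does every larger one. Hence the MHS method with $t=\mu$ generates the cycle.

The constant $c$ is now fixed, small enough also for the estimates in Sections 4 and 5.

## 4 The lower complexity bounds for convex functions

We take $\lambda=0$, so that $\tau=1$ and the cycle can be repeated. The next lemma joins cycles at infinitely many scales into one run.

**Lemma 4.1.** *Let $r,t>0$. Choose $\epsilon_0\in(0,1]$ with $t\epsilon_0^r\le\rho c^3$, and put $\epsilon_j=\theta^j\epsilon_0$. Let $n_j$ be positive integers with $\sum_jn_j\epsilon_j<\infty$. Then there are a coercive convex function $f(x)=\varphi(\xi)+h(w)$ on $R^3$ and a starting point with the following properties.*

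*(i) The gradient is Lipschitz with constant $\max\{L_0,1/(1-\delta)\}$, and $0$ is the unique minimizer.*

*(ii) The MHS method satisfies $J(\epsilon_j)\ge(\rho c^2/t)\,n_j\epsilon_j^{-r}$ for all $j$.*

*(iii) If $\nu\ge2$ and $n_j\epsilon_j\le2\epsilon_j^{1/(\nu-1)}$ for all $j$, then $f$ has growth of order $\nu$.*

**Proof.** For each $j$, take $\mu=t\epsilon_j^r$ and let $\alpha$ be the smallest power of $\rho$ with $\mu\le c\alpha$. Then (3.1) holds. We obtain a cycle with $N\ge\rho c^2/(t\epsilon_j^r)$ and a set of triples $E_j$.

*The function $h$.* By Lemmas 3.3 and 3.4, $\bigcup_j\epsilon_jE_j$ is interpolated by a convex function $h$ with $L_0$-Lipschitz gradient. By continuity, $h(0)=0$. The tangent planes of the four types give

$$h(w)\ge\tfrac12\epsilon_j\|w\|-\tfrac14\epsilon_j^2\quad\text{for all }w\text{ and }j.$$

So $h$ is coercive. For $0<\|w\|\le\epsilon_0$, choosing $j$ with $\theta\|w\|\le\epsilon_j\le\|w\|$ yields

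$$h(w)\ge\theta\|w\|^2/4. \tag{4.1}$$

*The iterates.* Stage $j$ begins with $w=\epsilon_j(\frac43,0)$, $g=\epsilon_j(S,1,0)$ and $d=-g$. We describe it in units of $\epsilon_j$, as Remark 1.3 allows. Run the $j$-th cycle $n_j$ times, translated in $\xi$, but omit the last step of the last cycle. We are then at $w=(\frac73,0)$, with $g=(S,1,0)$ and $d=-g$.

The stage ends with four unit steps in the plane $b=0$, and we drop the third coordinate. For a parameter $\beta\in[\frac12,\frac56]$, prescribe at the four new points the gradients

$$(\beta S,1),\quad(\beta S,1),\quad\theta(S,1),\quad\theta(S,1).$$

By (1.3), the four steps are

$$-(S,1),\quad(-\beta S-1/S,\ \beta-1)+O(c),\quad-(\beta S,1),\quad-\theta(S-Z/S,\ 1+Z).$$

Here $Z=\theta(1-\beta)S^2/d^Tz$, where $d^Tz\ge\beta(\beta-\theta)S^2$ is the denominator belonging to the third step. So $0\le Z\le1$.

The final value of $a$ is $\beta-\frac23-\theta(1+Z)+O(c)$, and it depends continuously on $\beta$. By the intermediate value theorem, we can choose $\beta$ so that it equals $\frac43\theta$. The four new values of $a$ are then

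$$\tfrac43,\quad1+\theta(\tfrac73+Z),\quad\theta(\tfrac73+Z),\quad\tfrac43\theta.$$

The first two points have $w\in I$ and the last two have $w\in\theta I$, so the prescribed gradients agree with those of $h$. The fourth step has $y=0$, so the next direction is $-g$. This is the initial state of stage $j+1$.

*The function $\varphi$.* The sequence $\xi_k$ is strictly decreasing, and it decreases by $O(n_j\epsilon_j)$ in stage $j$. Choose $\xi_0$ so that $\xi_k\to0$.

We define $\varphi'$ on each interval $[\xi_{k+1},\xi_k]$. If the prescribed first components of $g_k$ and $g_{k+1}$ agree, let $\varphi'$ be that constant. They differ only in the first and third of the four closing steps. In those steps the first component $\Sigma$ of $g_k$ equals $\xi_k-\xi_{k+1}$, and it drops to a smaller positive value. There we let $\varphi'$ equal $\Sigma$ on the first fraction $\delta$ of the step, and then pass linearly to the new value.

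Extend $\varphi'$ as a constant beyond $\xi_0$, and as an odd function to the whole line. Put $\varphi(0)=0$. Then $\varphi'$ is nondecreasing, positive on $(0,\infty)$, and Lipschitz with constant $1/(1-\delta)$. With (4.1), this proves (i).

*The line search.* The cycles are covered by Remark 3.1, because $D_f=D_\varphi+D_h\ge D_h$. In the second and fourth closing steps we have $y=0$, and so $D_f=0$. In the first and third, in units of $\epsilon_j$, we have $\Sigma\ge S/2$ and

$$D_\varphi\le\tfrac12(1-\delta)\Sigma^2,\qquad D_h\le1\le\tfrac12(1-\delta)\Sigma^2.$$

So (1.5) accepts the unit step, and the MHS method generates the whole sequence. Up to the end of the cycles of stage $j$, all gradient norms exceed $\epsilon_j$. This proves (ii).

*The growth.* Under the hypothesis of (iii), every $\xi$ in the interval traversed in stage $j$ satisfies $\xi\le C\epsilon_j^{1/(\nu-1)}$ and $\varphi'(\xi)\ge\theta S\epsilon_j$, with $C$ independent of $j$. Thus $\varphi'(\xi)\ge\theta S(\xi/C)^{\nu-1}$ on $(0,\xi_0]$. With (4.1), this gives (2.1) near $0$. By compactness, (2.1) holds on $\Omega$ with a smaller $\gamma$. □

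We can now show that parts (i) and (ii) of Theorem 2.1 are sharp.

**Theorem 4.1.** *Let $r,t>0$, $\delta,\rho\in(0,1)$ and $n\ge3$. For each statement below there are a function $f$ on $R^n$ with a unique minimizer and a point $x_0$ such that Assumption 1 holds, with $L$ depending only on $\delta$ and $\rho$, and the MHS method behaves as stated. The constants $C_2$ and $C_3$ are positive.*

*(i) For a given $\nu\ge2$, $f$ has growth of order $\nu$, and for all small $\epsilon$,*

$$J(\epsilon)\ge C_2\,\epsilon^{-(1+r-1/(\nu-1))}.$$

*(ii) For all small $\epsilon$,*

$$J(\epsilon)\ge C_3\,\epsilon^{-(1+r)}/\ln^2(1/\epsilon).$$

*(iii) For a given positive function $\omega$ with $\omega(\epsilon)\to0$ as $\epsilon\to0$,*

$$\limsup_{\epsilon\to0}\frac{J(\epsilon)}{\omega(\epsilon)\epsilon^{-(1+r)}}=\infty.$$

**Proof.** It suffices to treat $n=3$. For $n>3$ we add half the squared norm of the other variables and start them at zero.

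For (i), apply Lemma 4.1 with $n_j=\lceil\epsilon_j^{-1+1/(\nu-1)}\rceil$. For (ii), take $n_j=\lceil\epsilon_j^{-1}(j+1)^{-2}\rceil$. In both cases, given $\epsilon\le\epsilon_0$, choose $j$ with $\theta\epsilon_j<\epsilon\le\epsilon_j$ and use $J(\epsilon)\ge J(\epsilon_j)$.

For (iii), choose an infinite set of indices on which $\sqrt{\omega(\epsilon_j)}$ is summable. Take $n_j=\lceil\sqrt{\omega(\epsilon_j)}/\epsilon_j\rceil$ on this set, and $n_j=1$ elsewhere. □

**Remark 4.1** For $\nu=2$ we obtain a convex function with quadratic growth on which $J(\epsilon)=\Theta(\epsilon^{-r})$. On the same function, the Wolfe version needs only $O(\ln(1/\epsilon))$ iterations. For $r>1$, part (ii) shows that on a convex function the MHS method can exceed even the nonconvex bound $O(\epsilon^{-2})$ of steepest descent.

## 5 The lower complexity bound for strongly convex functions

We now take $\lambda>0$ and show that the factor $\kappa^{-2}$ in Theorem 2.1(iii) is sharp. Unlike the functions of Section 4, this example depends on the number of iterations.

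**Theorem 5.1.** *Let $r,t>0$, $\delta,\rho\in(0,1)$, $n\ge3$ and $L=4L_0+1$. There are positive constants $C_4$ and $\kappa_0$, depending only on $\delta,\rho,r$, with the following property. For every $\kappa\ge\kappa_0$ and every integer $k_*\ge1$, there are a strongly convex function on $R^n$, with modulus $L/\kappa$ and $L$-Lipschitz gradient, and a starting point for which the MHS method satisfies*

$$\|g_k\|\ge\tfrac12\exp(-C_4k/\kappa^2)\|g_0\|>0,\qquad0\le k\le k_*. \tag{5.1}$$

**Proof.** Again we may take $n=3$. We first construct an infinite run with $t=0$, and then perturb it.

*The iterates.* Put $\lambda=4L/\kappa$ and $\mu=0$. Let $\alpha$ be the smallest power of $\rho$ with $\lambda\le c\alpha$. For large $\kappa$, (3.1) holds and $K\ge\rho c^2/\lambda$.

Translate the cycle so that $\xi_0=S/\lambda$. Then $g_k=(0,p_k)+\lambda x_k$, and Lemma 3.2 gives

$$(x_K,g_K,d_K)=\tau(x_0,g_0,d_0),\qquad1-\tau=\lambda(2m+4+O(c)). \tag{5.2}$$

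For $t=0$ the recursion is homogeneous, so the cycle continues by $x_{k+K}=\tau x_k$ and $g_{k+K}=\tau g_k$. Since $\tau\ge\exp(-3m\lambda)$, Lemma 3.2(ii) gives

$$\|g_k\|\ge\tfrac12\tau^{k/K}\|g_0\|\ge\tfrac12\exp\Big(-\frac{3m\lambda^2k}{\rho c^2}\Big)\|g_0\|.$$

This has the form (5.1).

*The function.* Let $\mathcal B$ consist of the following points:

- $x_k$ for $0\le k\le N+m+2$;
- $x_k+s_k/\rho$ for $1\le k\le N$;
- $\tau^{-1}x_k$ for $N+m+3\le k<K$.

Each $x=(\xi,w)\in\mathcal B$ carries a triple $T=(w,H,p)\in E$. We attach to $x$ the triple

$$\tilde T=\big(x,\ H+\tfrac\lambda4\|x\|^2,\ (0,p)+\tfrac\lambda2x\big).$$

We claim that the triples $\tau^i\tilde T$, for $i\ge0$ and $x\in\mathcal B$, satisfy (3.11) with constant $4L_0$. By homogeneity it suffices to compare $\eta\tilde T$ with $\tilde T'$, where $\eta=\tau^i$. Put $V=\lambda\|\eta x-x'\|^2$. In either order, $D$ for this pair equals $D$ for the pair $\eta T,T'$ plus $V/4$. The squared difference of the gradients is at most

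$$2\|\eta p-p'\|^2+\lambda V/2. \tag{5.3}$$

If $\eta=1$ or the types differ, the claim follows from Lemma 3.4.

Suppose that $\eta\le\tau$ and the types agree. By Lemma 3.2(iii) and (5.2),

$$|\xi-\xi'|\le(m+1)S+O(c)\le\frac{(1-\eta)S}{2\lambda},\qquad\xi\ge\frac{5S}{6\lambda}.$$

Hence $\xi'-\eta\xi\ge(1-\eta)S/(3\lambda)$. As $1-\eta\ge2m\lambda$ and $S^2\ge180$, we get $V\ge40m(1-\eta)$. On the other hand,

$$\begin{aligned}D(\eta T,T')-D(T,T')&=(1-\eta)\big(p'^Tw-(1+\eta)H\big),\\D(T',\eta T)-D(T',T)&=(1-\eta)\big(p^Tw'+(1+\eta)(H-p^Tw)\big).\end{aligned}$$

By Lemma 3.4(ii), both differences are at least $-4m(1-\eta)$. So, in either order, $D$ for the pair $\eta\tilde T,\tilde T'$ is at least

$$\frac{\|p-p'\|^2}{2L_0}+m(1-\eta)+\frac V8.$$

The quantity (5.3) is at most $4\|p-p'\|^2+6(1-\eta)+\lambda V/2$. This proves the claim.

Let $F$ be the convex interpolant given by Lemma 3.3, and put $f=F+\frac\lambda4\|x\|^2$. Then $f$ is strongly convex with modulus $\lambda/2$, and its gradient is Lipschitz with constant $4L_0+\lambda/2$. It has the prescribed gradients, and the hypothesis of Remark 3.1 holds in every cycle after scaling. So the method with $t=0$ generates our sequence.

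*The perturbation.* For small $\mu'>0$, define $x'_k$ and $d'_k$ for $k\le k_*$, starting from $x'_0=x_0$ and $d'_0=d_0$. Use the same stepsizes $\alpha_k$ and the same vectors $g_k$, but use $y_k+\mu'\|g_k\|^r\alpha_kd'_k$ for $z_k$ in (1.3). Since $d_k^Ty_k>0$, we have $x'_k\to x_k$ and $d'_k\to d_k$ as $\mu'\to0$.

The points $x_0,\ldots,x_{k_*}$ are distinct, because $f$ decreases strictly along them. Fix a smooth function $\chi$ that equals $1$ near $0$ and is supported in a ball about $0$ whose radius is less than half their minimal distance. Put

$$\tilde f(x)=f(x)+\sum_{k=0}^{k_*}\chi(x-x'_k)\big(g_k-\nabla f(x'_k)\big)^T(x-x'_k).$$

For small $\mu'$ we have $\nabla\tilde f(x'_k)=g_k$. As $\mu'\to0$, the added sum tends to zero uniformly together with its first and second derivatives. So for small $\mu'$, the function $\tilde f$ is strongly convex with modulus $\lambda/4=L/\kappa$ and has an $L$-Lipschitz gradient. The finitely many strict inequalities of Remark 3.1 also persist.

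Hence the MHS method with parameter $\mu'$, applied to $\tilde f$, generates the points $x'_k$ with gradients $g_k$. Finally, apply Remark 1.3 with $t\eta^r=\mu'$. This scaling preserves the modulus, the Lipschitz constant and (5.1). □

**Remark 5.1** For every $\epsilon\in(0,\frac12)$, Theorem 5.1 gives a function on which at least $C_4^{-1}\kappa^2\ln(1/(2\epsilon))$ iterations are needed to reach $\|g_k\|\le\epsilon\|g_0\|$. For $\epsilon\le1/\kappa$, this matches Theorem 2.1(iii) up to a constant factor.

## 6 Conclusions

For $r>0$ and $n\ge3$, convexity allows the exponent $2+2r$ of [12] to be halved, and no further improvement of the exponent is possible. Quadratic growth still leaves a worst case of $\Theta(\epsilon^{-r})$ iterations, and strong convexity leaves a quadratic dependence on the condition number. A Wolfe line search removes all of these losses relative to steepest descent. Our examples use three variables and have only a Lipschitz gradient. We have not determined the sharp bounds for convex functions of two variables, or for convex functions with a Lipschitz Hessian.

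## References

[1] D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 274 (2018) 3003-3032; arXiv:1706.02235.

[2] J. Bolte, T. P. Nguyen, J. Peypouquet and B. W. Suter, From error bounds to the complexity of first-order descent methods for convex functions. Math. Program., 165 (2017) 471-507.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim., 20 (2010) 2833-2852.

[4] R. Chan--Renous-Legoubin and C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim., 10 (2022) 100044.

[5] Y. H. Dai, Convergence properties of the BFGS algorithm. SIAM J. Optim., 13 (2002) 693-701.

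[6] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[7] L. Ding, Q. Jin, J. Yang and B. Zhou, On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009.

[8] O. Hinder and Y. Jiang, Asymptotic lower bounds for continuous optimization. arXiv:2609.34303.

[9] S. Karimi and S. Vavasis, Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

[10] W. Kulpa, The Poincaré-Miranda theorem. Amer. Math. Monthly, 104 (1997) 545-550.

[11] D. H. Li and M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization. J. Comput. Appl. Math., 129 (2001) 15-35.

[12] C. Liang, F. Wang and L. Zhang, On the global complexity bounds of two nonlinear conjugate gradient methods for nonconvex optimization. Adv. Model. Optim., 16, no. 1 (2014).

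[13] Y. Nesterov, Introductory Lectures on Convex Optimization. Kluwer Academic, Dordrecht, 2004.

[14] M. J. D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Nonlinear Programming, SIAM-AMS Proc., 9 (1976) 53-72.

[15] M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method. In: Numerical Analysis, Lecture Notes in Math., 1066 (1984) 122-141.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 161 (2017) 307-345.

[17] L. Zhang, W. Zhou and D. Li, Some descent three-term conjugate gradient methods and their global convergence. Optim. Meth. Softw., 22 (2007) 697-711.
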